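# A Folk Theorem for Generic Graphical Games with Local Monitoring

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study discounted repeated graphical games in which each player sees only its neighbors' actions, with no communication and no public randomization. We assume that the stage game is *nondegenerate*: the effect of a player's action on a neighbor's payoff is never a fixed multiple of its effect on its own payoff. This holds for generic payoffs. We prove that on every graph, trees included, every feasible payoff vector strictly above the mixed minmax values is approximated by exact sequential equilibria when players are patient.

The patience needed hardly depends on the number of players $n$. Fix the degree bound, the nondegeneracy constant, the accuracy and the margin above the minmax values. Then a discount factor $\delta$ with horizon $1/(1-\delta)$ of order $\log n$ always suffices. So does a constant multiple of any horizon at which the target can be approximated with incentives ignored. The strategies are explicit and local. A three-player example shows that nondegeneracy cannot be replaced by full dimensionality.

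**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]; J.4 [Social and Behavioral Sciences]

**General Terms:** Economics, Theory

**Keywords:** graphical games, repeated games, local monitoring, sequential equilibrium

## 1. INTRODUCTION

In a graphical game [10], a player's payoff depends only on its own action and those of its neighbors. Soni, Singh and Wellman [18] carried this model over to repeated play. Their algorithm PureProp-R searches for a stage profile that pays everyone more than the minmax value, and has the neighbors of a deviator punish it. The result is an approximate Nash equilibrium under average payoffs.

Their work suggests that cooperation in a large network can be enforced one neighborhood at a time. It does not ask whether the neighbors would carry out the punishment, and this is a serious difficulty when observation is also local. To its other neighbors, a punisher looks like a deviator. It may therefore prefer to conceal what it saw, and on a tree the only witness to the concealment is the original deviator.

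Earlier work avoids the difficulty in several ways. The classical folk theorems [1, 5] assume that all actions are public. So does the construction of Halpern, Pass and Seeman [6] for computationally bounded players in graphical games. When monitoring is local but payoffs may depend on everyone, Renault and Tomala [17] showed that a general folk theorem needs a 2-connected graph. Benso [4] proves one with sequential rationality on such graphs, using costless messages between neighbors. Ben-Porath and Kahneman [3] and Laclau [12, 13] also use messages, and Wolitzky [21] goes beyond 2-connected graphs by adding transferable tokens. Sugaya's theorem for private monitoring [20] needs full-support and identifiability assumptions that local monitoring violates.

Two papers are closest to ours, since they have local interaction, local monitoring and no messages (see [15] for a survey). Nava and Piccione [16] sustain the efficient outcome in a class of two-action games, even when the graph is uncertain. Laohakunakorn [14] proves a Nash-threat folk theorem on all graphs *without discounting*, and shows that with discounting some restriction on the payoffs or the graph is unavoidable. To our knowledge, no discounted folk theorem was known in this model for generic payoffs on arbitrary graphs.

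In this paper, we (1) construct a strategy profile, FineProp, that is an exact sequential equilibrium of any nondegenerate graphical game with patient players, given a cycle of profiles paying more than the minmax values, (2) derive the minmax folk theorem for these games on every graph, (3) show that providing incentives multiplies the required horizon by a factor independent of the number of players, and (4) show that the theorem can fail if nondegeneracy is violated by a single ordered pair of neighbors.

The main idea is that *the deviator polices its own punishment*. Nondegeneracy lets a player slowly lower a neighbor's payoff at exactly zero cost to itself. A player who breaks the rules uses this power against neighbors who fail to punish it. A player who merely passes a punishment on does not, so nobody can profit by setting off such transfers elsewhere. Its neighbors nevertheless believe that it broke the rules, and they respond accordingly.

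We give the model first, then describe and verify FineProp, then derive the folk theorem, and end with two examples.

## 2. REPEATED GRAPHICAL GAMES

### 2.1 Stage Games

The $n$ players are the vertices of an undirected graph with no isolated vertices and degrees at most $\Delta$, where $\Delta\ge2$. We write $N(i)$ for the neighbors of $i$ and $N[i]=N(i)\cup\{i\}$. Each player has finitely many actions, and at least two. The payoff $u_i(a)\in[0,1]$ depends only on the actions of $N[i]$.

The *minmax value* of $i$ is
$$\nu_i=\min_\alpha\max_{a_i}u_i(a_i,\alpha),$$
where $\alpha$ ranges over profiles of independent mixed actions of $N(i)$. We fix a minimizer $\alpha^i$, the *attack profile* against $i$. A payoff vector $v$ is *feasible* if it is a convex combination of the vectors $u(a)$. It has *margin* $\epsilon>0$ if $v_i\ge\nu_i+\epsilon$ for all $i$. Distances between payoff vectors are in the maximum norm.

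### 2.2 Local Monitoring

The stage game is common knowledge and is played in periods $t=1,2,\dots$. After each period, player $i$ observes the realized actions of $N[i]$ and nothing else. It maximizes the expectation of $(1-\delta)\sum_t\delta^{t-1}u_i(a^t)$. We call $H=1/(1-\delta)$ the *horizon*.

Beliefs are *consistent* with a strategy profile $\sigma$ if they are the pointwise limit of the Bayesian beliefs of fully mixed profiles converging pointwise to $\sigma$. The profile is a *sequential equilibrium* [11] if, for some consistent beliefs, each strategy is optimal after each private history. It suffices to check deviations in a single period [7]. This principle extends to our infinite horizon because payoffs are bounded and discounted.

A player *trembles* when it plays an action to which $\sigma$ gives probability zero. We use beliefs that attribute every surprise to a neighbor, in the spirit of [16].

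**Lemma 1** *Every profile $\sigma$ has consistent beliefs under which each player $l$, after each private history, is certain that no player outside $N[l]$ has ever trembled.*

**Proof** Let $m_t=(2n)^{-t}$, so that $m_t>n\sum_{s>t}m_s$. In period $t$, let each player use a uniformly random action with probability $\xi^{m_t}$ and follow $\sigma$ otherwise. Define the cost of a finite history by adding $m_t$ for each tremble in period $t$. As $\xi\to0$, the probability of the history is asymptotic to a positive constant times $\xi^{\text{cost}}$. So the beliefs converge, and the limit is supported on the cheapest histories compatible with the player's observations.

Take a history in which a player outside $N[l]$ trembles in period $t$. Keep all actions before $t$ and all actions of $N[l]$. From period $t$ on, give the other players actions in the support of $\sigma$. Player $l$ observes the same thing, and the cost falls by at least $m_t-n\sum_{s>t}m_s>0$. □

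### 2.3 Nondegenerate Games

A *switch* of player $j$ is a triple $s=(b,x,y)$, where $b$ is a pure profile of the other players and $x,y$ are actions of $j$. Its effect on player $i$ is
$$\gamma_i(s)=u_i(y,b)-u_i(x,b).$$
This is zero unless $i\in N[j]$, and it depends on $b$ only within distance 2 of $j$.

For $0<\kappa\le1$, the game is *$\kappa$-nondegenerate* if for every $j$, every $l\in N(j)$ and every real $\theta$, some switch $s$ of $j$ has
$$|\gamma_l(s)-\theta\gamma_j(s)|\ge\kappa .$$
It is *nondegenerate* if this holds for some $\kappa>0$. Equivalently, as a function on the switches of $j$, no neighbor's $\gamma_l$ is a scalar multiple of $\gamma_j$. This is a local relative of the non-equivalent utilities condition of [1].

The condition is generic on every graph. Take two switches of $j$ with $x\ne y$ that differ only in the action of $l$. The $2\times2$ determinant of their effects on $j$ and $l$ is a nonzero polynomial in the payoff entries. Hence the degenerate games lie in a closed set of measure zero.

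## 3. FINEPROP

Fix a $\kappa$-nondegenerate game and a cycle of $L$ pure profiles whose average payoff $w$ has margin $\epsilon$. Set
$$\chi=\Delta^4+1,\qquad Q=\lceil5(L+\chi)/\kappa\rceil,\qquad S=4\chi\Delta Q,\qquad T=\chi\lceil16\Delta Q/\epsilon\rceil,$$
$$B=S+T,\qquad R=2\Delta^2/\kappa,\qquad K=3RB .$$
Note that $\epsilon T\ge4S$. Throughout this section we assume
$$H\ \ge\ \frac{30\Delta^2R^2B^2}{\kappa Q}.\tag{1}$$
In particular $H\ge10B$, so $\delta^{2B}\ge4/5$. We greedily give each player $j$ a color $c(j)\in\{1,\dots,\chi\}$ so that players within distance 4 have different colors.

Time is divided into *blocks* of $B$ periods. A block consists of $S$ *settlement periods* followed by $T$ *main periods*. Each period $t$ has a pure profile $z^t$, the *script*. In the main periods of a block, the script runs repeatedly through the given cycle. We now define it in the settlement periods.

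### 3.1 Costless Fines

For each player $j$, choose a switch $s_j$ that maximizes $\gamma_j$, and let $\lambda_j=\gamma_j(s_j)$. Exchanging $x$ and $y$ negates all effects, so $|\gamma_j(s)|\le\lambda_j$ for every switch of $j$. Put $\theta_{ji}=\gamma_i(s_j)/\lambda_j$. If $\lambda_j=0$, take $s_j$ with $x=y$ and put $\theta_{ji}=0$.

By nondegeneracy, for each $l\in N(j)$ there is a switch $s_{jl}$ of $j$ whose *net effects* $r_{jl}(i)=\gamma_i(s_{jl})-\theta_{ji}\gamma_j(s_{jl})$ satisfy
$$r_{jl}(l)\le-\kappa,\qquad r_{jl}(j)=0,\qquad |r_{jl}(i)|\le2\ \text{ for all } i.\tag{2}$$

The settlement periods are split into $\chi$ slots of length $4\Delta Q$, one for each color. In the slot of its color, player $j$ first has $3\Delta Q$ *balancing periods*, which use the switch $s_j$. For each $l\in N(j)$, it then has $Q$ *fining periods*, which use $s_{jl}$. In all these periods $j$ is *active*.

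Suppose $j$ is active with switch $(b,x,y)$. The script assigns $b$ to the players at distance 1 or 2 from $j$. The coloring prevents conflicts between active players. A player at distance more than 2 from every active player is assigned a fixed default action. The script of $j$ itself depends on a *balance*, defined over the whole game by
$$\beta_j^1=0,\qquad\beta_j^{t+1}=(\beta_j^t+o_j^t)/\delta .$$
The script of $j$ and the entries $o_j^t$ are as follows.

- **Balancing periods.** If $\beta_j^t<0$, the script is $y$ and $o_j^t=\lambda_j/2$. Otherwise the script is $x$ and $o_j^t=-\lambda_j/2$. The entry does not depend on what $j$ actually plays.
- **Fining periods for $l$.** The script is $x$. If $j$ plays $y$, we say that it *fines* $l$, and $o_j^t=\gamma_j(s_{jl})$.

All other entries are zero. Neighbors of $j$ can compute $\beta_j$. Because balancing precedes fining, *the script of a block is determined when the block begins*.

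Define the *adjusted payoff*
$$\pi_i^t=u_i(a^t)-\sum_{j\in N[i]}\theta_{ji}\,o_j^t .$$
In main periods it equals $u_i(a^t)$. At most one member of $N[i]$ is active at a time, and $|\theta_{ji}|\lambda_j\le1$. So $\pi_i^t\in[-1,2]$, and changing $i$'s current action changes $\pi_i^t$ by at most 2.

**Lemma 2** *(a) Along every play, the discounted sums of $u_i$ and of $\pi_i$ from period $t$ on differ by an amount determined before period $t$. For $t=1$ they are equal.*

*(b) Suppose that in a settlement period every member of $N[i]$ follows the script or fines. Then $\pi_i^t$ is a constant depending only on $i$ and the position of $t$ in the block, plus $r_{jl}(i)$ if some $j\in N[i]$ fines a player $l$.*

**Proof** (a) We first show that balances are bounded. Suppose $|\beta_j|\le\lambda_j$ at the start of the game or just after a run of balancing periods. Measure the balance in present value at that time. The next run ends within $B$ periods, and before it begins the absolute balance is at most $(\Delta Q+1)\lambda_j$. A balancing period takes an absolute balance $m$ to at most $\max\{m-2\lambda_j/5,\ \lambda_j/2\}$. After $3\Delta Q$ such periods it is at most $\lambda_j/2$, which is at most $\lambda_j$ in current value. By induction, balances are bounded.

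The recursion for $\beta_j$ now gives $\sum_{s\ge t}\delta^{s-t}o_j^s=-\beta_j^t$, which proves (a).

(b) If no member of $N[i]$ is active, the script on $N[i]$ is fixed. Suppose $j\in N[i]$ is active with switch $(b,x,y)$. In a balancing period, both possible scripts give $\pi_i^t=u_i(x,b)+\gamma_i(s_j)/2$. In a fining period for $l$, the action $x$ gives $u_i(x,b)$ and the action $y$ gives $u_i(x,b)+r_{jl}(i)$. □

We may therefore work with adjusted payoffs. By (2), a fine costs its target at least $\kappa$ and costs its author nothing. It may have side effects on the author's other neighbors.

### 3.2 Propagating a Punishment

From now on we number the periods of the current block $1,\dots,B$. The *departure time* $d_j$ is the first period of the block in which $j$ neither follows the script nor fines. If there is none, $d_j=B+1$. Neighbors of $j$ see its departure when it happens.

The *round* of period $t$ is $\rho(t)=0$ for $t\le S$, and $\rho(t)=\lceil(t-S)/\chi\rceil$ for $S<t\le B+1$. Define the *deadline* set by $j$ and the *due date* of $l$ by
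$$e_j=\min\{B+1,\ S+\chi\rho(d_j)+c(j)\},\qquad f_l=\min_{j\in N(l)}e_j .$$
Player $l$ is *at fault* if $d_l\ne f_l$. We use three facts.

- **(F1)** If $d_j\le B$, then $\rho(e_j)=\rho(d_j)+1$. So for $t\le B$, whether $f_l=t$ is determined by departures before $t$.
- **(F2)** Two neighbors of a player never set the same deadline $e\le B$, since their colors differ.
- **(F3)** Among the players who depart before a given period, any one with the smallest deadline is at fault. Otherwise its departure time would be a smaller deadline, set by a player who departed earlier.

For $d\le B$, *scenario $(j,d)$* is the vector of departure times with $d_j=d$ and $d_k=f_k$ for all $k\ne j$. It exists and is unique, by (F1) and induction on time. In this scenario $j$ alone is at fault, every neighbor of $j$ has departure time $e_j$, and only $j$ departs before $e_j$.

The *view* of $l$ in period $t$ lists the members of $N[l]$ who departed before $t$, with their departure times. For $t>S$, fix an action $\hat z_l^t\ne z_l^t$. For $t\le S$, let $\hat z_l^t=z_l^t$.

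A player $l$ who has not yet departed acts as follows.

1. **Quiet.** If no neighbor has departed, follow the script. The exception is a fining period for $k$, where $l$ fines with the probability $q_{lk}$ of Section 3.3.
2. **Relay.** If a neighbor has departed, play $\hat z_l^t$ if $t=f_l$, and $z_l^t$ otherwise.

Thus a player departs at its due date, and never departs in this block if it has missed that date. A player $l$ who has departed acts as follows.

3. **Defend.** If the view agrees with scenario $(l,d_l)$, maximize the expectation of $\pi_l^t$, breaking ties in a fixed order. Here the neighbors are assumed to play $z^t$ if $t<e_l$, $\hat z^t$ if $t=e_l$, and $\alpha^l$ if $t>e_l$.
4. **Attack.** If $d_l=e_j$ for a neighbor $j$ and the view agrees with scenario $(j,d_j)$, play $\alpha_l^j$.
5. **Default.** Otherwise play $\hat z_l^t$.

Rules 3 and 4 exclude each other, and the player $j$ in rule 4 is unique by (F2). Everyone begins each block under rule 1.

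### 3.3 Charges

The fining probabilities are fixed at the start of each block:
$$q_{jl}=p_{jl}+\tfrac12\,\mathbf 1\{d_l<d_j\text{ in the previous block}\}.$$
Both terms are zero in the first block. The number $p_{jl}$ changes only when $j$ ends a block at fault. In that case $j$ computes a *charge* for each neighbor $l$:
$$X_{jl}=\sum_{t=1}^B\delta^ty_{jl}^t+K\,\mathbf 1\{d_l\ne e_j\}+2RK\,M_{jl}.\tag{3}$$
The last term penalizes departures that are much too early, missed or late:
$$M_{jl}=\mathbf 1\{\rho(d_l)\le\rho(d_j)\}+\Delta\,\mathbf 1\{d_l>e_j\}+\Delta^2\,\mathbf 1\{e_j<d_l\le B\}.$$
The first term concerns the actions of $l$:
$$y_{jl}^t=\begin{cases}0&\text{if }S<t<d_l,\\ U_{jl}^t(a_l^t)&\text{if }d_l=e_j<t,\\ 2\cdot\mathbf 1\{a_l^t\ne\hat z_l^t\}&\text{otherwise.}\end{cases}$$
Here $U_{jl}^t(a)\in[0,1]$ is the expected stage payoff of $l$ from action $a$ in period $t$, when departure times are those of scenario $(j,d_j)$ and the neighbors of $l$ follow rules 1–5. In main periods these rules depend on the past only through views. So $j$ can compute $U_{jl}^t$ without seeing the other neighbors of $l$.

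Let $\Phi_{jl}$ be the sum of $\delta^{B+t}$ over $j$'s fining periods $t$ for $l$. Then $4Q/5\le\Phi_{jl}\le Q$. Player $j$ *replaces* $p_{jl}$ by
$$p_{jl}=\frac{(1-\delta^B)\,X_{jl}}{\Phi_{jl}\,|r_{jl}(l)|}.\tag{4}$$
Old charges are thus erased and never accumulate. We have
$$0\le X_{jl}\le2B+K+2RK(1+\Delta+\Delta^2)\le4\Delta^2RK=12\Delta^2R^2B .$$
Since $1-\delta^B\le B/H$, condition (1) gives $0\le p_{jl}\le1/2$. So $q_{jl}$ is always a probability, and FineProp is defined after every private history.

### 3.4 Sequential Rationality

Fix a player $l$, a period $t$ of some block, and a full history before $t$ in which nobody outside $N[l]$ has trembled. Player $l$ chooses an action in period $t$. All other play, now and later, follows FineProp. Let $J$ be the set of players other than $l$ who end the block at fault. Lemmas 3–7 refer to this situation.

**Lemma 3** *(a) The view of $l$ determines all departures before $t$, the set $J$, and the times $d_j$ for $j\in J$. In particular, these do not depend on $l$'s choice. Moreover $J\subseteq N(l)$, and each $j\in J$ has $d_j<t$ or $d_j=B+1$.*

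*(b) Up to a positive factor and an additive term independent of its choice, $l$'s continuation payoff is the expectation of*
$$\Psi=\sum_{s=t}^B\delta^s\pi_l^s+\frac12\sum_{j\in N(l)}\sum_{k\in N(j)}\mathbf 1\{d_k<d_j\}\,\Phi_{jk}\,r_{jk}(l)+\sum_{j\in J}\sum_{k\in N(j)}\frac{r_{jk}(l)}{|r_{jk}(k)|}\,X_{jk}.$$
*In the last sum each $X_{jl}$ has coefficient $-1$, and the absolute values of all coefficients add up to at most $R$.*

**Proof** (a) A player $k\notin N[l]$ departed in a period $s<t$ exactly when $s=f_k$. By (F1) and induction on $s$, the view determines all departures before $t$.

Now take any $k\ne l$. If neither its departure nor its due date precedes $t$, the rules give $d_k=f_k$. Otherwise $k$ has departed already, or it has missed its due date and will not depart. In both cases the departures before $t$ determine $d_k$ and whether $k$ is at fault. A player at fault has trembled, so $J\subseteq N(l)$.

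(b) By Lemma 2(a) we may use adjusted payoffs. Nobody departs in later blocks, so the numbers $p_{jk}$ do not change after the current block ends. By Lemma 2(b), later blocks contribute a constant, the second sum in $\Psi$, and
$$\sum_{j\in N(l)}\sum_{k\in N(j)}\frac{p_{jk}\,\Phi_{jk}\,r_{jk}(l)}{1-\delta^B}.$$
Fines by $l$ itself contribute nothing, by (2). For $j\notin J$, the numbers $p_{jk}$ keep their old values. For $j\in J$, substitute (4). The claims about the coefficients follow from (2). □

**Lemma 4** *Suppose that $l$ has not departed before $t$, but some player has. Let $e^*$ be the smallest deadline of a player who departed before $t$. Then $e^*=e_{j^*}$ for some $j^*\in J$ with $d_{j^*}<t$. Also $e_j\ge e^*$ for all $j\in J$, and $f_l=e^*$ if $l$ follows FineProp.*

**Proof** The first claim is (F3), and the second follows from Lemma 3(a). Under FineProp, new departures occur only at deadlines. The first of them is therefore no earlier than $e^*$, so all new deadlines are at least $e^*$. Since $j^*\in N(l)$, we get $f_l=e^*$. □

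We first treat deviations that leave the departure time of $l$ unchanged, and then those that alter it.

**Lemma 5** *The actions prescribed for $l$ are optimal among those that lead to the same value of $d_l$.*

**Proof** All these actions lead to the same departure times for everyone, and to the same distribution of all other actions in the block. So they are compared by the expectation of
$$\pi_l^t-\sum_{j\in J}y_{jl}^t.\tag{5}$$

Suppose first that $l$ has not departed. Under rule 1 nobody has departed, by Lemma 4, so $J=\emptyset$. The only possible choice is whether to fine, and $l$ is indifferent by Lemma 2(b) and (2). Under rule 2 we have $J\ne\emptyset$. The only possible choices are whether to fine and, if $t=f_l$, which action to depart with. In both cases $\hat z_l^t$ is prescribed. Any other action raises each $y_{jl}^t$ by 2 and raises $\pi_l^t$ by at most 2.

Suppose now that $d_l<t$. By (F2), the following cases are exhaustive.

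*Case 1: $J=\emptyset$.* The departure times form scenario $(l,d_l)$. Rule 3 applies, the neighbors play as it assumes, and it maximizes (5).

*Case 2: $J=\{j\}$ and $e_j=d_l$.* By (F3), the smallest deadline in the block is set by $j$ or by $l$. Since $e_l>d_l=e_j$, it is $e_j$. Hence $f_l=d_l$, the departure times form scenario $(j,d_j)$, and rule 4 applies. By the definition of $U_{jl}^t$, the expectation of (5) is zero for every action. So the mixed action $\alpha_l^j$ is optimal.

*Case 3: some $j\in J$ has $e_j\ne d_l$.* If rule 3 or rule 4 applied, the induction in Lemma 3(a) would show that all departures before $t$ agree with the corresponding scenario. We would then be in Case 1 or Case 2. So rule 5 applies, and any action other than $\hat z_l^t$ raises $y_{jl}^t$ by 2. In a settlement period, the only possible gain is at most 2, from $\pi_l^t$. In a main period, the gain is at most 1 from $\pi_l^t$, plus at most 1 from a term of the form $U$. By (F2) there is at most one such term. □

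**Lemma 6** *Under rule 2, player $l$ cannot gain by changing $d_l$.*

**Proof** Expand the charges in $\Psi$ using (3). We call the last two terms of (3) the $K$-term and the $M$-term. Everything in $\Psi$ other than these terms varies by at most
$$3B+\Delta^2Q+2RB\le K.\tag{6}$$
The $K$-terms together vary by at most $RK$.

We claim that $l$'s choice does not affect $M_{jk}$ for $j\in J$ and $k\ne l$. If $d_j=B+1$, then $M_{jk}=1$. Otherwise $d_j<t$. By (F1), $l$'s choice does not affect the departures of others in rounds up to $\rho(t)$. This fixes the first indicator of $M_{jk}$. If the departure or the due date of $k$ precedes $t$, then $d_k$ is already determined. If not, then $d_k=f_k\le e_j$ and the other two indicators vanish. This proves the claim.

Let $M=\sum_{j\in J}M_{jl}$. A deviation that raises $M$ by at least 1 costs $2RK\ge K+RK$, so it is not profitable. Take $e^*$ and $j^*$ from Lemma 4.

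*Case 1: $t>e^*$.* The prescribed play gives $d_l=B+1$. Then each $M_{jl}\le\Delta$, so $M\le\Delta^2$. Departing gives $M_{j^*l}\ge\Delta+\Delta^2$.

*Case 2: $t=e^*$.* The prescribed play gives $d_l=e^*$. Then each $M_{jl}\le1$ and $M_{j^*l}=0$, so $M\le\Delta-1$. Not departing gives $d_l=B+1$ and $M_{j^*l}=\Delta$.

*Case 3: $t<e^*$.* The prescribed play gives $d_l=e^*$, and the deviation gives $d_l=t$. Either way, only the first indicator of each $M_{jl}$ can be nonzero, and the deviation cannot lower it. If $\rho(t)=\rho(d_{j^*})$, the deviation raises $M_{j^*l}$ from 0 to 1.

Otherwise $\rho(t)=\rho(e^*)$, by (F1). Then $e_l$ is the same under both choices, and so are the departure times of all other players. Hence all $M$-terms are unchanged, as are the $K$-terms charged to other players. The deviation makes $d_l\ne e_j$ for every $j\in J$, whereas the prescribed play has $d_l=e_{j^*}$. This costs at least $K$, which suffices by (6). □

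For the remaining steps, note that every interval $P$ of main periods satisfies
$$\Big|\sum_{s\in P}\delta^s\big(u_l(z^s)-w_l\big)\Big|\le L.\tag{7}$$
Indeed, complete cycles cancel, so all undiscounted partial sums are at most $L$ in absolute value. Summation by parts then gives (7).

**Lemma 7** *Under rule 1, player $l$ cannot gain by departing.*

**Proof** By Lemma 4 nobody has departed, so $J=\emptyset$. If $l$ complies, nobody departs and the second sum in $\Psi$ is zero. If $l$ departs, scenario $(l,t)$ results. For each neighbor $j$, the only player with an earlier departure time is then $l$. So the second sum is at most
$$-\tfrac12\cdot\tfrac45Q\kappa\le-2(L+\chi).$$
In each period after $e_l$, player $l$ expects $\nu_l\le w_l-\epsilon$ in place of its script payoff. By (7), its gain over these periods is at most $L-\frac45\epsilon\max\{B-e_l,0\}$.

If $t>S$, there are at most $2\chi$ periods from $t$ to $e_l$. The total gain is at most $2\chi+L-2(L+\chi)<0$.

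If $t\le S$, then $e_l\le S+\chi$. The total gain is at most
$$3S+\chi+L-\tfrac45\epsilon(T-\chi)-2(L+\chi)\ \le\ 3S-\tfrac45\epsilon T\ <\ 0.\qquad\square$$

**Theorem 8** *Consider a $\kappa$-nondegenerate graphical game of degree at most $\Delta$, and a cycle of $L$ pure profiles whose average payoff $w$ has margin $\epsilon$. There is a constant $C_1=O(\Delta^{20}\kappa^{-4}\epsilon^{-2})$ such that, for every horizon $H\ge C_1L$, FineProp is a sequential equilibrium under local monitoring and its payoff is within $\epsilon$ of $w$.*

**Proof** We have $B\le21\chi\Delta Q/\epsilon$ and $Q\le12\chi L/\kappa$. So $H\ge C_1L$ implies (1) for a suitable $C_1$. Take the beliefs of Lemma 1. By Lemmas 5–7, no deviation in a single period is profitable at any history that these beliefs consider possible. Hence FineProp is a sequential equilibrium.

On the equilibrium path everyone follows the script. By Lemma 2, the payoff vector is the block average
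$$W=\sum_{t=1}^B\delta^t\pi^t\Big/\sum_{t=1}^B\delta^t.$$
By (7) and $L\le S$, we have $|W_l-w_l|\le\frac54(2S+L)/B\le\frac{15}{4}S/T\le\epsilon$. □

## 4. THE FOLK THEOREM

The constant $C_1$ depends neither on the number of players nor on the number of actions. It remains to bound the length of the cycle.

### 4.1 Short Cycles

We use the Lovász Local Lemma [2] in the following form. Suppose that each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ of the others. If $\mathrm e\,p(D+1)\le1$, then with positive probability none of them occurs.

**Lemma 9** *Let $v$ be feasible and $0<\eta\le1/2$.*

*(a) Some cycle of length $\lceil\ln(4n)/(2\eta^2)\rceil$ has average payoff within $\eta$ of $v$.*

*(b) If $v$ is the payoff of some strategy profile under local monitoring at horizon $H_0\ge1$, then some cycle of length $O(H_0\,\eta^{-2}\ln(1/\eta)\ln\Delta)$ has average payoff within $\eta$ of $v$.*

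**Proof** (a) Sample the profiles independently from a distribution with mean payoff $v$. By Hoeffding's inequality and a union bound, the sample fails with probability at most $1/2$.

(b) Let $\delta_0=1-1/H_0$, $h=\lceil H_0\ln(4/\eta)\rceil$ and $L=\lceil(4h\ln\Delta+6)/\eta^2\rceil$. Choose integers $L_t\ge\lfloor L(1-\delta_0)\delta_0^{t-1}\rfloor$ for $t=1,\dots,h$, with sum $L$. The weights $L_t/L$ differ from the discount weights by at most $\delta_0^h+h/L\le\eta/2$ in total variation.

Run $L$ independent copies of the repeated game under the given profile. From $L_t$ of them, take the action profile of period $t$. The resulting $L$ profiles have expected average payoff within $\eta/2$ of $v$. By Hoeffding's inequality, the average of player $i$ misses its expectation by more than $\eta/2$ with probability at most
$$2\exp(-L\eta^2/2)\le2\mathrm e^{-3}\Delta^{-2h}.$$

Generate each player's random choices from its own independent seed. Information travels one edge per period, so the event for $i$ depends only on seeds within distance $h$ of $i$. It is therefore independent of the events of all players at distance more than $2h$. At most $\Delta^{2h}$ other players lie within distance $2h$. Since $4\mathrm e^{-2}<1$, the Local Lemma applies. □

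### 4.2 Equilibrium Payoffs

**Theorem 10** *There is a number $C$, polynomial in $\Delta$, $1/\kappa$ and $1/\epsilon$, with the following property. Consider a $\kappa$-nondegenerate game on any graph of degree at most $\Delta$, and a feasible vector $v$ with margin $\epsilon$. The repeated game with local monitoring has a sequential equilibrium with payoff within $\epsilon$ of $v$ whenever*

*(a) $H\ge C\ln n$, or*

*(b) $H\ge CH_0$, where at horizon $H_0$ some strategy profile under local monitoring, not necessarily an equilibrium, has payoff within $\epsilon/4$ of $v$.*

**Proof** Apply Lemma 9 with $\eta=\epsilon/4$, in case (b) to the payoff of the given profile. We obtain a cycle whose average payoff is within $\epsilon/2$ of $v$, and so has margin $\epsilon/2$. Now apply Theorem 8 with $\epsilon/2$. □

Every equilibrium is a strategy profile. So part (b) identifies the horizon needed for each individual target, up to a factor independent of $n$ and a factor 4 in accuracy.

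Interior payoffs can be attained exactly, though here we do not bound the horizon.

**Corollary 11** *In a nondegenerate graphical game, let $v$ lie in the interior of the feasible set, with $v_i>\nu_i$ for all $i$. For all $\delta$ close enough to 1, $v$ is a sequential equilibrium payoff under local monitoring.*

**Proof** Choose $n+1$ cycles of a common length whose averages $w^0,\dots,w^n$ have positive margin and contain $v$ in the interior of their convex hull. Choose $\epsilon$ below these margins, and so small that $v$ stays in the hull when each vertex moves by at most $\epsilon$. Then, under (1), $v$ is in the hull of the corresponding block averages $W^0,\dots,W^n$ from the proof of Theorem 8.

We now use Sorin's argument [19]. Suppose $\delta^B\ge n/(n+1)$. Any point $v'$ of this hull puts weight at least $1-\delta^B$ on some $W^k$. So $v'=(1-\delta^B)W^k+\delta^Bv''$ for some $v''$ in the hull. Iterating from $v$ assigns a cycle to each block, with total payoff exactly $v$. The assignment does not depend on play, so Lemmas 3–7 apply unchanged. □

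### 4.3 Connection with Other Constructions

PureProp-R [18] searches among mixed stage profiles. Repeating such a profile attains its payoff at horizon $H_0=1$. Suppose the game is $\kappa$-nondegenerate and the profile has margin $\epsilon$. Then Theorem 10(b) sustains its payoff, to within $\epsilon$, in exact sequential equilibrium at a discount factor independent of $n$.

FineProp is also local as an algorithm. In scenario $(j,d)$, a player at distance $m\ge1$ from $j$ departs in round $\rho(d)+m$, if the block lasts that long. Its period within the round is the least color among its neighbors at distance $m-1$ from $j$. Thus each player can run its rules and compute its charges from data within a fixed distance of itself. For bounded degree and action sets, the colors and switches are found in $O(n)$ operations. The cycle and the attack profiles are inputs, and we make no claim about the cost of finding them.

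Several ingredients have earlier sources. Contagious punishment goes back to Kandori [9]. Hörner and Olszewski [8] use blocks at whose end an indifferent opponent sets a player's continuation payoff. Compensating punishers so that they are willing to mix is due to Fudenberg and Maskin [5]. Our balances adapt the deterministic averaging of [19]. The new elements are that only players at fault levy charges, that new charges erase old ones, and that the timing of a departure identifies the player being answered.

## 5. EXAMPLES

Consider first a prisoner's dilemma played on each edge, where a player uses one action against all its neighbors. On an edge, mutual cooperation pays 1 and mutual defection pays 0. A lone defector gets $1+g$ and its victim gets $-g'$, with $g,g'>0$.

Let a player of degree $m$ switch to defection. The effects on itself and on a neighbor are $(mg,-1-g')$ if all its neighbors cooperate, and $(mg',-1-g)$ if all defect. These vectors are independent when $g\ne g'$. After rescaling payoffs to $[0,1]$, the game is then $\kappa$-nondegenerate with $\kappa$ depending only on $g$, $g'$ and $\Delta$. So Theorem 10 applies on every graph. Purely additive dilemmas, including the one used in the experiments of [18], are degenerate and are not covered.

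Our second example gives a short proof of the kind of failure noted in [14]. Three players on the path 1–2–3 have actions in $\{0,1\}$ and payoffs
$$u_1=a_1(1-a_2),\qquad u_2=a_3(1-a_2),\qquad u_3=1-a_2 .$$
All minmax values are zero, and $(1/4,3/4,7/8)$ is an interior feasible vector. With public actions it is therefore a subgame-perfect equilibrium payoff for patient players [5]. Nondegeneracy fails only because player 1 has no effect on player 2.

**Proposition 12** *In this game, for every $\delta<1$, every sequential equilibrium payoff under local monitoring has $v_1\ge v_2$.*

**Proof** The strategy of player 3 depends only on the history $h$ of $(a_2,a_3)$. Let $V(h)$ be the best continuation payoff that player 2 can obtain against it. Player 2 observes all actions, so by sequential rationality it obtains $V(h)$ after every history. Every action it uses therefore attains the maximum in the Bellman equation for $V$.

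Summing these equations along play shows that player 2 expects $V(\emptyset)=v_2$, whatever strategy player 1 uses. If player 1 always plays 1, then $u_1\ge u_2$ in every period. So player 1 can secure $v_2$. □

## 6. CONCLUSION

We have shown that in nondegenerate graphical games, observing one's neighbors is enough to make the threats of the folk theorem credible. This holds on every graph, with discounting, and without communication. For fixed degree, nondegeneracy, margin and accuracy, incentives multiply the required horizon by a constant, however many players there are.

Two questions remain open. The first is which degenerate games satisfy the folk theorem. The second is whether the factor $\ln n$ in Theorem 10(a) can be removed. By Theorem 8, it can if every feasible payoff of a bounded-degree game is approximated by a cycle whose length does not depend on $n$.
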